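# Arbitrarily Tight Decentralized Certification of Robust Regional Pole Placement in Planar Reciprocal Networks with Application to DC Microgrids

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how far a decentralized certificate of regional pole placement must look in order to lose almost nothing against a centralized computation. We consider reciprocal linear networks, such as DC microgrids, with an independent real tolerance of at least $\delta>0$ at every port. We first prove a sharp inequality that bounds the closed-loop gain by $\delta$ and the set of closed-loop poles alone. For bounded coupling and a compact catalog of minimal, strictly proper subsystems, it gives transient bounds that do not depend on the network size. On planar graphs, it then gives a certificate in which each condition involves only the subsystems within $O(\varepsilon^{-1}\log\frac1{\varepsilon\delta})$ hops of one node. The certificate accepts only systems whose poles stay in the target polygon over the tolerance box, and it accepts all systems whose poles stay at distance $\varepsilon$ inside it. For $\delta\le\varepsilon^2$, this radius is of optimal order in the worst case. On a graph class of bounded degree, a size-independent radius suffices for all catalogs and all $\varepsilon,\delta>0$ if and only if the class is expander-free. Neither reciprocity nor the tolerance can be dropped. For planar DC microgrids, we obtain a grid code in which each owner reports $O(\log\frac1{\varepsilon\delta})$ bits.

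*Keywords:* Regional pole placement, decentralized certification, conservatism, reciprocity, pseudospectra, DC microgrid.

## 1 Introduction

Requirements on the decay rate and the damping of a linear system are commonly expressed as a region that must contain its poles [7]. In a large networked system, such a requirement has to be verified although the subsystem models belong to different owners. A decentralized certificate replaces the global eigenvalue computation by conditions that each use a small part of the system. Its value depends on how many acceptable systems it rejects.

Decentralized stability certificates go back to dissipativity theory [16]. Recent versions use phases, multipliers, or diagonal dominance [6,9,10] and are surveyed in [14]. Sun et al. [21] obtained a certificate of regional pole placement from positive functions. These conditions are sufficient, and their conservatism can be large. In the case study of [21], the certified gains make up 5.7% and 11.7% of the acceptable ones for the two converter types. Criteria that are also necessary typically rest on special device models; see the overview in [1]. Peng and Liu [18] study the conservatism caused by a given information structure, including the margin lost without cross-node information. This leaves a basic question: can a bounded amount of such information make the loss arbitrarily small, for heterogeneous subsystems and networks of every size?

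The obstacle is that the closed-loop matrix is not normal. A long chain and a ring can agree locally and still have very different poles, and a chain with well-placed poles can amplify disturbances exponentially in its length [22]. Accordingly, methods that work with local patches give error bounds for spectra of normal operators, but in general only for pseudospectra of non-normal ones [4,11]. The same obstacle raises the question of whether pole placement guarantees any performance in a large network.

DC microgrids (DCMGs) have two features that turn out to remove this obstacle. They are reciprocal, since each device has a scalar port and the admittance matrix is symmetric. Their loads are also uncertain, so the poles must be placed for a range of real parameters.

This paper shows that the two features together make pole placement a local property on planar graphs. The basic result, Th. 1, bounds the gain of a reciprocal network by the tolerance and the pole locations, with no other constant. For a compact catalog of minimal subsystems and bounded coupling, Th. 2 turns it into a size-independent transient bound. Under the same assumptions, Th. 3 gives a certificate for planar networks with any prescribed gap $\varepsilon$ and a size-independent radius. Th. 4 shows that the order of this radius is optimal for $\delta\le\varepsilon^2$ and that neither feature suffices alone. Th. 5 identifies exactly the bounded-degree graph classes on which such certificates always exist. For planar DCMGs, the certificate can be operated without communication among the devices.

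*Notation.* $\|\cdot\|$ is the Euclidean or spectral norm, and $j$ is the imaginary unit. The symbols $X^\top$, $X^{\mathsf H}$, and $\bar X$ denote the transpose, the Hermitian transpose, and the entrywise conjugate. Distances and diameters of node sets are measured in hops in the whole graph.

## 2 Problem Formulation

Each node $k=1,\dots,N$ of a graph hosts a subsystem
$$\dot x_k=A_kx_k+B_kw_k,\qquad \eta_k=C_kx_k,\tag{1}$$
with $m$ ports and transfer function $G_k(s)=C_k(sI-A_k)^{-1}B_k$. Complex coefficients are allowed. So is the *zero subsystem*, which has no state and $G_k=0$. The interconnection is
$$w=-(Y+\operatorname{diag}p)\,\eta,\qquad p\in\mathcal P\triangleq\prod_{i=1}^{mN}[-\delta_i,\delta_i],\tag{2}$$
where $\delta_i\ge\delta>0$. The $m\times m$ block $Y_{kl}$ vanishes unless $k$ and $l$ are equal or adjacent. The constant real vector $p$ is the *tolerance*.

Let $A,B,C$ be the block-diagonal matrices formed from (1). The closed-loop matrix, the port transfer function, and the pole set are
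$$A(p)\triangleq A-B(Y+\operatorname{diag}p)C,\qquad H_p(s)\triangleq C(sI-A(p))^{-1}B,\qquad \Sigma\triangleq\bigcup_{p\in\mathcal P}\operatorname{spec}A(p).$$

**Definition 1.** The system (1)–(2) is *reciprocal* if $Y^\top=Y$ and $G_k^\top=G_k$ for all $k$.

In this case $H_p=(I+G(Y+\operatorname{diag}p))^{-1}G$, with $G=\operatorname{diag}\{G_k\}$, is symmetric. Reciprocity requires neither passivity nor stability of the subsystems. Statements that are uniform in $N$ refer to the following class.

**Assumption 1.** We have $\|Y\|\le\bar y$ and $\delta_i\le1$. The subsystems belong to a *catalog* $\mathcal F$ of minimal realizations that has bounded order, is compact in each order, and contains the zero subsystem.

Under this assumption, $\|A(p)\|\le\Lambda$ for some $\Lambda\ge1$ that depends only on $\mathcal F$ and $\bar y$. The letter $K$ denotes constants that depend only on $\mathcal F$ and $\bar y$ and may change from line to line.

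The target region $\mathcal D$ is a finite intersection of half-planes $\operatorname{Re}\{e^{-j\theta}s\}\le\sigma$. This covers the decay-rate, damping, and frequency constraints of [21]. Replacing each $\sigma$ by $\sigma-\varepsilon$ defines $\mathcal D^\varepsilon$. The half-planes can be certified one at a time, so we fix $\theta$ and define the *robust abscissa*
$$a\triangleq\max_{\lambda\in\Sigma}\operatorname{Re}\{e^{-j\theta}\lambda\}.$$
The specification is then $a\le\sigma$. A system without states has $a=-\infty$, and the estimates below are trivial for it.

**Definition 2.** A *certificate of radius $r$* assigns to each node $v$ a condition that may depend on the graph, on $Y$, on $\mathcal P$, and on the subsystems within distance $r$ of $v$. It is *$\varepsilon$-tight* on a class of systems if, throughout the class,
$$\Sigma\subset\mathcal D^\varepsilon\ \Longrightarrow\ \text{all conditions hold}\ \Longrightarrow\ \Sigma\subset\mathcal D.$$

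**Problem 1.** Decide when an $\varepsilon$-tight certificate exists with a radius independent of $N$, and find the order of the smallest such radius.

**Remark 1.** *(Information pattern)* A condition on $Y$ alone can be added to every local condition. Radius zero therefore covers the format of [21, Problem 1]. Our lower bounds hold even though every node may use all of $Y$, whereas the conditions that we construct use only nearby blocks of $Y$.

## 3 Tight Certification of Regional Pole Placement

### 3.1 From Pole Locations to Gains and Transients

We measure the separation of a point $s$ from the pole set by
$$g(s)\triangleq\sup\Big\{\tfrac1n\log|q(s)|:\ n\ge1,\ q\text{ a polynomial},\ \deg q\le n,\ |q|\le1\text{ on }\Sigma\Big\}.$$
This function takes values in $[0,\infty]$ and vanishes on $\Sigma$. If $\Sigma$ has positive capacity, it is the Green function of the exterior of $\Sigma$ [19]. Only the definition is used below. The first lemma shows that the poles for real parameters confine the poles for complex parameters.

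**Lemma 1.** Write $z\in\mathbb C^{mN}$ as $z_i=\delta_i\cos(\varphi_i+j\beta_i)$ with real $\varphi_i,\beta_i$, and let $\beta=\max_i|\beta_i|$. Every eigenvalue $\lambda$ of $A(z)$ satisfies $g(\lambda)\le\beta$.

*Proof:* Let $\deg q\le n$ and $|q|\le1$ on $\Sigma$. Put $z_i(\zeta)=\delta_i\cos(\varphi_i+\zeta\beta_i)$, so that $z(j)=z$. For an integer $\ell\ge1$, let
$$f(\zeta)=\operatorname{tr}\big[q(A(z(\zeta)))^\ell\big].$$
Since $A(\cdot)$ is affine, $f$ is a finite linear combination of functions $e^{j\omega\zeta}$ with real $|\omega|\le n\ell\beta$. Hence $e^{jn\ell\beta\zeta}f(\zeta)$ is bounded and analytic in the upper half-plane.

For real $\zeta$ we have $z(\zeta)\in\mathcal P$. Thus $|f(\zeta)|\le n_x$, where $n_x$ is the state dimension. The maximum principle for bounded functions on a half-plane gives $|f(j)|\le n_xe^{n\ell\beta}$.

For any matrix $X$ with eigenvalues $\lambda_i$, the number $\limsup_\ell|\operatorname{tr}X^\ell|^{1/\ell}$ is the spectral radius. Indeed, $\sum_{\ell\ge0}\zeta^\ell\operatorname{tr}X^\ell=\sum_i(1-\lambda_i\zeta)^{-1}$ has a pole at $1/\lambda_i$ for each $\lambda_i\ne0$. Taking $\ell$-th roots therefore removes $n_x$ and yields $|q(\lambda)|\le e^{n\beta}$. $\square$

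**Theorem 1.** Let the system (1)–(2) be reciprocal, and let $g(s)>0$. Then
$$\|H_0(s)\|\le\frac1{\delta\sinh g(s)},\qquad \max_{p\in\mathcal P}\|H_p(s)\|\le\frac1{\delta(\cosh g(s)-1)}.\tag{3}$$
Both inequalities are sharp.

*Proof:* Fix $p\in\mathcal P$ and suppose that $\gamma\triangleq\|H_p(s)\|>0$. Since $H_p(s)$ is symmetric, Takagi's factorization [13] provides $x\ne0$ with $H_p(s)x=\gamma\bar x$. Set $c_i=-x_i/(\gamma\bar x_i)$ if $x_i\ne0$, and $c_i=0$ otherwise. Then $|c_i|\le1/\gamma$ and $(I+H_p(s)\operatorname{diag}c)\bar x=0$. It follows that
$$\det(sI-A(p+c))=\det(sI-A(p))\det(I+H_p(s)\operatorname{diag}c)=0.$$
Lem. 1 with $z=p+c$ gives $g(s)\le\max_i|\beta_i|$.

For $\zeta=\cos(\varphi+j\beta)$, we have
$$|\zeta-1|+|\zeta+1|=2\cosh\beta,\qquad |\zeta|^2=\cos^2\varphi+\sinh^2\beta.$$
Take $\zeta=(p_i+c_i)/\delta_i$. The first identity gives $\cosh\beta_i\le1+1/(\gamma\delta)$. If $p=0$, the second gives $\sinh|\beta_i|\le1/(\gamma\delta)$. This proves (3).

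For sharpness, take one subsystem $G=1/s$ with $Y=0$ and $\delta_1=\delta$. Then $\Sigma=[-\delta,\delta]$ and $H_p(s)=1/(s+p)$. Chebyshev polynomials show that $g(\delta\cos(\varphi+j\beta))\ge|\beta|$. For every $\beta>0$, equality thus holds in the first bound at $s=j\delta\sinh\beta$ and in the second at $s=\delta\cosh\beta$. $\square$

**Remark 2.** *(Known ingredients and the new inequality)* The Takagi step expresses the equality of the complex structured singular value and the norm for reciprocal matrices, due to Yamamoto and Kimura [23]. Lem. 1 is a spectral form of the Bernstein–Walsh–Siciak inequality, related to Vesentini's subharmonicity theorem [19]. To our knowledge, the resulting bound (3) is new. Its hypothesis concerns only real parameters, although real and complex stability radii can have an arbitrarily large ratio [12]. It does not need Assumption 1.

We next pass to the state. Let $E_n(z)\triangleq\sum_{i=0}^nz^i/i!$ with $n\ge1$. Since $i!\ge(i/e)^i$,
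$$\|e^X-E_n(X)\|\le\sum_{i>n}(e/8)^i\le e^{-n}\qquad\text{for }\|X\|\le n/8.\tag{4}$$
As $e^{-n}\le\frac12e^{-n/8}$, this gives
$$\tfrac12|e^z|\le|E_n(z)|\le2|e^z|\qquad\text{for }|z|\le n/8.\tag{5}$$

**Theorem 2.** Let the system be reciprocal and satisfy Assumption 1. For every $p\in\mathcal P$:

i) If $|s|\le2\Lambda$ and $\xi\triangleq\operatorname{Re}\{e^{-j\theta}s\}-a>0$, then $\|(sI-A(p))^{-1}\|\le K/(\delta\xi^2)$.

ii) For all $t\ge0$,
$$\big\|\exp\big(te^{-j\theta}A(p)\big)\big\|\le\frac K\delta(1+\Lambda t)^2e^{at}.\tag{6}$$

*Proof:* i) Put $t=n/(16\Lambda)$ and $q(\lambda)=\frac12e^{-at}E_n(te^{-j\theta}\lambda)$. By (5), $|q|\le1$ on $\Sigma$ and $|q(s)|\ge e^{\xi t}/4$. Letting $n\to\infty$ gives $g(s)\ge\xi/(16\Lambda)$. Since $\cosh g-1\ge g^2/2$, Th. 1 yields
$$\|H_p(s)\|\le512\Lambda^2/(\delta\xi^2).\tag{7}$$

By minimality, the Hautus matrices $\left[\begin{smallmatrix}sI-A_k\\C_k\end{smallmatrix}\right]$ and $[\,sI-A_k\ \ B_k\,]$ have full rank. By compactness, their smallest singular values have a positive lower bound over $\mathcal F$ and $|s|\le2\Lambda$. This bound carries over to the block-diagonal triple $(A,B,C)$. Since $A-A(p)=B(Y+\operatorname{diag}p)C$, every vector $x$ satisfies
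$$\|x\|\le K\big(\|(sI-A(p))x\|+\|Cx\|\big),\qquad \|x\|\le K\big(\|(sI-A(p))^{\mathsf H}x\|+\|B^{\mathsf H}x\|\big).$$
Let $R=(sI-A(p))^{-1}$. The first inequality with $x=Ry$ gives $\|R\|\le K(1+\|CR\|)$. The second with $x=R^{\mathsf H}C^{\mathsf H}y$ gives $\|CR\|\le K(1+\|H_p(s)\|)$. Now i) follows from (7), because $\delta\le1$ and $\xi\le3\Lambda$.

ii) Put $\xi=\Lambda/(1+\Lambda t)$. Apply Cauchy's formula on the boundary of the convex set
$$\{s:\ |s|\le2\Lambda,\ \operatorname{Re}\{e^{-j\theta}s\}\le a+\xi\}.$$
This contour encloses the spectrum and has length at most $4\pi\Lambda$. On it, $|\exp(te^{-j\theta}s)|\le e^{at+1}$. The resolvent norm is at most $1/\Lambda$ on the arc and at most $K/(\delta\xi^2)$ on the chord. These bounds give (6). $\square$

For $\theta=0$, (6) says that the robust decay rate governs the whole transient, with a prefactor that does not grow with the network.

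### 3.2 Main Results

By (6), the abscissa can be read approximately from the response at a time that does not depend on $N$. During this time, a disturbance effectively travels only a bounded distance. To combine the resulting local tests, we use a condition on the graph.

**Definition 3.** A graph is *$(n,\rho)$-separable* if, for all node weights $\mu_k\ge0$, there are node sets of diameter at most $\rho$ and pairwise distance greater than $2n$ that together carry at least one third of the total weight.

Planar graphs have Assouad–Nagata dimension two [3, Cor. 1.10]. This means that there is an absolute constant $\kappa$ with the following property. For every $L>0$, each planar graph is covered by three families of sets of diameter at most $\kappa L$, such that distinct sets of one family have distance greater than $L$. One of the families carries a third of any given weight. Hence planar graphs are $(n,2\kappa n)$-separable for every $n$.

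The next lemma is the localization argument of Chen, Tessera, Wang, and Yu [5].

**Lemma 2.** Let the graph be $(n,\rho)$-separable, and let $\Pi_v$ project onto the states of the nodes within distance $\rho$ of $v$. If the blocks $Q_{kl}$ of a matrix $Q$ vanish whenever $k$ and $l$ have distance greater than $n$, then $\|Q\|\le\sqrt3\max_v\|Q\Pi_v\|$.

*Proof:* Choose a unit vector $x$ with $Q^{\mathsf H}Qx=\|Q\|^2x$, and apply Def. 3 to $\mu_k=\|x_k\|^2$. Let $x^i$ be the restrictions of $x$ to the resulting sets, and let $x'=\sum_ix^i$. Then $\|x'\|^2\ge1/3$. Each $x^i$ lies in the range of some $\Pi_v$, and the vectors $Qx^i$ have disjoint supports. Hence $\|Qx'\|\le\max_v\|Q\Pi_v\|\,\|x'\|$. The claim follows from
$$\|Q\|^2\|x'\|^2=(Qx)^{\mathsf H}Qx'\le\|Q\|\,\|Qx'\|.\qquad\square$$

Given $n$ and $\rho$, we define the *local index* $a_v$ of node $v$ by
$$t\triangleq\frac n{8\Lambda},\qquad Q(p)\triangleq E_n\big(te^{-j\theta}A(p)\big),\qquad a_v\triangleq\frac1t\log\Big(4\max_{p\in\mathcal P}\|Q(p)\Pi_v\|\Big).\tag{8}$$
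Each multiplication by $A(p)$ enlarges the support of a vector by at most one hop. Thus $a_v$ depends only on the subsystems, couplings, and tolerances within distance $r=\rho+n$ of $v$.

**Theorem 3.** Let the system be reciprocal and satisfy Assumption 1, and let its graph be $(n,\rho)$-separable. Then
$$a\ \le\ \max_va_v\ \le\ a+\varepsilon_n,\qquad \varepsilon_n\triangleq\frac{8\Lambda}n\log\frac{Kn^2}\delta.\tag{9}$$
In particular, let $0<\varepsilon\le\frac12$. For a suitable $n$, the conditions $a_v\le\sigma$, imposed for each half-plane of $\mathcal D$, form an $\varepsilon$-tight certificate for all such systems on planar graphs. Its radius satisfies
$$r\le\frac K\varepsilon\log\frac1{\varepsilon\delta}.\tag{10}$$

*Proof:* Let $\lambda$ be an eigenvalue of $A(p)$. Then $E_n(te^{-j\theta}\lambda)$ is an eigenvalue of $Q(p)$, and $|t\lambda|\le n/8$. By (5) and Lem. 2,
$$e^{t\operatorname{Re}\{e^{-j\theta}\lambda\}}\le2\|Q(p)\|\le2\sqrt3\max_v\|Q(p)\Pi_v\|\le e^{t\max_va_v}.$$
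This proves the left inequality in (9).

For the right one, $a\ge-\Lambda$ implies $e^{-n}\le e^{at}$. By (4) and (6),
$$4\|Q(p)\Pi_v\|\le4\big\|\exp(te^{-j\theta}A(p))\big\|+4e^{-n}\le\frac{Kn^2}\delta e^{at}=e^{(a+\varepsilon_n)t}.$$

Finally, $\varepsilon_n\le\varepsilon$ for $n=\lceil K'\varepsilon^{-1}\log\frac1{\varepsilon\delta}\rceil$, if $K'$ is large enough in terms of $K$ and $\Lambda$. Then (9) gives both implications of Def. 2. On planar graphs, $r=(2\kappa+1)n$, which proves (10). $\square$

The poles of isolated subsystems do not determine those of the network [21, Rem. 1]. The robust poles of sufficiently large neighborhoods, however, do bound them. Define the *area model* of radius $r$ at $v$ by replacing every subsystem farther than $r$ from $v$ with the zero subsystem.

**Corollary 1.** Under the assumptions of Th. 3, let $a^{(v)}$ be the robust abscissa of the area model of radius $\rho+n$ at $v$. Then $a\le\max_va^{(v)}+\varepsilon_n$. The same holds if the distant subsystems are replaced by any other reciprocal members of $\mathcal F$.

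*Proof:* The index $a_v$ is the same for the system and for its modified model at $v$. The right inequality in (9), applied to that model, gives $a_v\le a^{(v)}+\varepsilon_n$. The left inequality, applied to the system, completes the proof. $\square$

**Remark 3.** (i) *Soundness.* The left inequality in (9) uses neither reciprocity nor $\delta>0$. These assumptions serve only to limit the conservatism.

(ii) *Computation.* On planar graphs of bounded degree, each index involves a number of states and parameters that is bounded independently of $N$. For fixed $\mathcal F,\bar y,\delta,\varepsilon$, the robust abscissa is thus approximated within $\varepsilon$ by $N$ independent problems of bounded size. By comparison, deciding robust stability of general interval matrices is NP-hard [17]. The local problems are nonconvex, their cost grows rapidly with $r$, and we have not optimized the constants.

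(iii) *Analogy.* The passage from a zero-free region to a local computation parallels Barvinok's method for partition functions [2].

### 3.3 Optimal Radius and Admissible Topologies

The lower bounds use the indistinguishability argument of distributed computing [15]. Node $v$ cannot tell a system from its area model at $v$. Hence, **if all area models of radius $r$ have their pole sets in $\mathcal D^\varepsilon$, every $\varepsilon$-tight certificate of radius $r$ accepts the system.**

**Theorem 4.** There is a catalog with $m=2$ for which the following statements hold, with $\bar y=1$ and the graph restricted to cycles.

i) Let $0<\varepsilon\le\frac14$ and $\mathcal D=\{\operatorname{Re}s\le-1-\varepsilon\}$. Every $\varepsilon$-tight certificate for the reciprocal systems has
$$2r+1>\frac1{4\varepsilon}\log\frac{2\varepsilon}\delta.\tag{11}$$
Hence the order in (10) is optimal for $\delta\le\varepsilon^2$. If $\delta=0$ is allowed, no finite radius suffices.

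ii) If non-reciprocal subsystems are admitted, no finite radius suffices for $\delta=\varepsilon=\frac14$ and $\mathcal D=\{\operatorname{Re}s\le-\frac32\}$, even with $Y^\top=Y$.

*Proof:* Let $\ell=2r+1$, and take a cycle with $N=\ell+2$ nodes and $\delta_i=\delta$. Let $U$ be the $N\times N$ cyclic shift, and set
$$J=\begin{bmatrix}1&0\\0&-1\end{bmatrix},\qquad P_\pm=\frac12\begin{bmatrix}1&\pm1\\\pm1&1\end{bmatrix},\qquad Y=-U\otimes JP_+-U^\top\otimes JP_-.$$
The matrices $P_\pm$ are complementary orthogonal projections, and $(JP_+)^\top=JP_-$. Hence $Y^\top=Y$ and $\|Y\|=1$. The catalog consists of the zero subsystem and the two subsystems used below.

i) Take $(A_k,B_k,C_k)=(-2I,J,I)$, so that $G_k=J/(s+2)$ is symmetric. Then
$$A(0)=-2I+U\otimes P_++U^\top\otimes P_-$$
has the eigenvalue $-1\notin\mathcal D$.

In an area model, the nilpotent $\ell\times\ell$ shift takes the place of $U$. Its closed-loop matrix is therefore $-2I+T+W$, where $\|T\|\le1$, $T^\ell=0$, and the tolerance term satisfies $\|W\|\le\delta$. For $|\lambda|\ge1-2\varepsilon$,
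$$\|(\lambda I-T)^{-1}\|\le\sum_{i=1}^\ell(1-2\varepsilon)^{-i}<\frac{e^{4\varepsilon\ell}}{2\varepsilon}.$$
If (11) fails or $\delta=0$, then $\|(\lambda I-T)^{-1}W\|<1$ for all these $\lambda$. All poles of every area model then satisfy $|s+2|<1-2\varepsilon$ and lie in $\mathcal D^\varepsilon$. The certificate accepts the full cycle, which is a contradiction. For $\delta\le\varepsilon^2$, we have $\log\frac\varepsilon\delta\ge\frac13\log\frac1{\varepsilon\delta}$, which gives the optimality of (10).

ii) Take $A_k=-2$, $C_k=[1\ \ 1]^\top/\sqrt2$, and $B_k=C_k^\top J$. Then $A(p)=-2I+U+W$ with a real diagonal $W$ and $\|W\|\le\frac14$. The cycle again has the pole $-1\notin\mathcal D$. Each area model is triangular, with real poles at most $-\frac74$. This gives the same contradiction. $\square$

It remains to determine which topologies admit tight certificates. We call a graph class *expander-free* if, for every $h>0$, there is an integer $b$ with the following property. In each graph of the class, every nonempty node set $F$ contains a nonempty set $S$ with $|S|\le b$ and at most $h|S|$ edges between $S$ and $F\setminus S$. This property is also called uniform local amenability [8].

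**Theorem 5.** Let $\mathcal X$ be a class of graphs of degree at most $d$.

i) If $\mathcal X$ is expander-free, then for all $\mathcal F$, $\bar y$, $\mathcal D$, and $\delta,\varepsilon>0$, the reciprocal systems on $\mathcal X$ that satisfy Assumption 1 admit an $\varepsilon$-tight certificate of finite radius.

ii) Otherwise, there is $\varepsilon=\delta>0$ such that no finite radius suffices for $\mathcal D=\{\operatorname{Re}s\le-\varepsilon\}$. This holds already for the catalog $\{0,1/s\}$ and Laplacian matrices $Y$ with $\|Y\|\le2d$.

*Proof:* i) By (9), it suffices to find, for each $n$, a number $\rho$ such that all graphs in $\mathcal X$ are $(n,\rho)$-separable. This graph-theoretic fact is known [8,20]. We include a proof, using the grouping of weights from [20].

Let $M=2(d+2)(d+1)^n$, and let $b$ correspond to $h=M^{-M}$. By repeatedly splitting off sets $S$, we can partition any node set $F$ into parts of size at most $b$, with at most $h|F|$ edges between different parts. Deleting one endpoint of each such edge removes at most $h|F|$ nodes and separates the parts.

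Given weights $\mu$, let $\nu_k$ be the $\mu$-weight of the nodes within distance $n$ of $k$. The total weights satisfy $|\nu|\le(d+1)^n|\mu|$. We build a set $Z$ of deleted nodes, starting with those that have $\nu_k=0$. Every other node receives the level $\lfloor\log_M\nu_k\rfloor$.

1. Delete the levels in the lightest residue class modulo $M$. This removes $\nu$-weight at most $|\nu|/M$. The remaining levels form bands of $M-1$ consecutive levels. Weights differ by a factor less than $M^{M-1}$ within a band and by a factor greater than $M$ across bands.
2. Delete the lighter endpoint of every edge between different bands. This removes weight at most $d|\nu|/M$.
3. Separate each band into parts as above. This removes weight at most $hM^{M-1}|\nu|=|\nu|/M$.

Thus $\nu(Z)\le(d+2)|\nu|/M\le|\mu|/2$, and every component left after deleting $Z$ has at most $b$ nodes. The nodes within distance $n$ of $Z$ have $\mu$-weight at most $\nu(Z)$. Group the other nodes by component. The groups have diameter less than $b$ and carry at least half of the weight. Their pairwise distances exceed $2n$, since every path between two of them meets $Z$. Hence $\rho=b$ suffices.

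ii) Let the defining property fail for some $h\in(0,1]$, and put $\varepsilon=\delta=\delta_i=h^2/(6d)$. Given $r$, there is a nonempty set $F$ in a graph of $\mathcal X$ such that every nonempty $S\subset F$ with $|S|\le(d+1)^r$ has more than $h|S|$ edges to $F\setminus S$. Let $Y$ be the Laplacian of the subgraph induced on $F$, padded with zeros. Put $G_k=1/s$ on $F$ and $G_k=0$ elsewhere. For $p=0$, this system has the pole $0\notin\mathcal D$.

An area model of radius $r$ has its states on a set $S\subset F$ with $|S|\le(d+1)^r$. Let $x$ be a real vector supported on $S$. Apply the expansion property to the level sets $\{k:x_k^2>\tau\}$, integrate over $\tau>0$, and use the Cauchy–Schwarz inequality. This is the usual Cheeger argument, and it gives
$$h\|x\|^2\le\sum_{\text{edges }kl\text{ in }F}|x_k^2-x_l^2|\le(x^\top Yx)^{1/2}\sqrt{2d}\,\|x\|.$$
Hence the principal submatrix $Y_{SS}$ has no eigenvalue below $h^2/(2d)=3\varepsilon$. All poles of the area model are therefore real and at most $-2\varepsilon$. An $\varepsilon$-tight certificate would accept the full system, which is a contradiction. $\square$

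## 4 Application to DC Microgrids

### 4.1 Small-Signal Model

We use the device models of [21]. The output $\eta_k$ is the voltage deviation at node $k$, the input $w_k$ is the deviation of the current into the device, and $Y$ is the symmetric conductance matrix. An energy storage system (ESS) has
$$G_k(s)=\frac{c_1s+c_0}{s^2+d_1s+d_0}.\tag{12}$$
A photovoltaic array or a constant power load is a capacitor in parallel with the incremental conductance $\pm P_k/(u_k^*)^2$, where $P_k$ is its power and $u_k^*$ its equilibrium voltage. The zero subsystem is an ideal voltage source. An area model is thus a part of the grid whose surrounding voltages are held constant.

All ports are scalar, so the DCMG is reciprocal whatever local controllers it uses. Compact parameter ranges with positive capacitances and no pole-zero cancellation give a catalog as in Assumption 1.

For a load or an array, we include the midpoint of its conductance interval in $G_k$, and $p_k$ is the deviation from that midpoint. At an ESS, $p_k$ represents an uncertain local load. If the ESS coefficients also vary with $u_k^*$, then (9) holds for each of their values, and both $a$ and $a_v$ can be maximized over them. Tightness refers to this interval model, which may be larger than the set of actual power-flow solutions.

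Inductive lines are covered as well. A line with inductance $L_e$ and resistance $R_e$ becomes an additional node with $G_e=-1/(L_es+R_e)$ and the line current as its output. It is coupled to its endpoints by the incidence entries $Y_{ek}=Y_{ke}=\pm1$, and its tolerance is an uncertainty in $R_e$. This construction preserves reciprocity and planarity.

### 4.2 Grid Code with Bounded Disclosure

By Th. 4, a tight certificate must in general combine information on several devices. This does not require links among them. The operator publishes a finite *menu* of models from $\mathcal F$, such that each member of $\mathcal F$ is within $\tau$ of a menu model of the same order in each of $A_k,B_k,C_k$. Every owner reports the label of one such model. The operator then computes the indices (8) of the *menu system* formed from the reported models.

**Corollary 2.** Consider planar DCMGs that satisfy Assumption 1, and let $0<\varepsilon\le\frac12$. Choose $\tau=\delta\varepsilon^2/K$ with $K$ sufficiently large, and choose $n$ with $\varepsilon_n\le\varepsilon/3$. Let the operator accept if, for each half-plane of $\mathcal D$, all indices of the menu system are at most $\sigma-\varepsilon/3$. Then
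$$\Sigma\subset\mathcal D^\varepsilon\ \Longrightarrow\ \text{acceptance}\ \Longrightarrow\ \Sigma\subset\mathcal D.$$
The menu can be chosen so that each label has at most $K\log\frac1{\varepsilon\delta}$ bits, for every $N$.

*Proof:* Mark the quantities of the menu system by a hat. We have $\|\hat A(p)-A(p)\|\le K\tau$. Suppose that an eigenvalue $s$ of $\hat A(p)$ has $\xi=\operatorname{Re}\{e^{-j\theta}s\}-a>0$. Then Th. 2 i) gives
$$1\le\|(sI-A(p))^{-1}\|\,\|\hat A(p)-A(p)\|\le\frac{K\tau}{\delta\xi^2}.$$
The same argument applies with the two systems exchanged, so
$$|\hat a-a|\le K\sqrt{\tau/\delta}.\tag{13}$$
Our choice of $\tau$ makes this at most $\varepsilon/3$. By (9),
$$a-\varepsilon/3\le\max_v\hat a_v\le a+2\varepsilon/3,$$
which proves both implications. The catalog is bounded and has finitely many real coordinates, so a menu with $\tau^{-K}$ members exists. $\square$

**Remark 4.** *(Disclosure and updates)* A label reveals the device model up to the accuracy $\tau$. By (13), this accuracy need not increase as the grid grows. When a device is exchanged, only the indices within distance $r$ of it have to be recomputed.

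## 5 Case Study

We compare Th. 3 with the positive-function certificate on an example that can be solved in closed form. In normalized units, let every node host an ESS with
$$G(s)=\frac{s+1}{s^2+2cs+2c^2},\qquad c\ge2.$$
This is the buck ESS of [21] with capacitance $C=c/(c-1)$, droop coefficient $1/(2c^2)$, and voltage-loop PI gains $(2cC,\,2c^2C)$. Let $Y$ be the conductance Laplacian of any planar network with $\|Y\|\le2$, and let $\delta_i=\frac14$. The target region is $\operatorname{Re}s\le\sigma$.

*Actual decay rate.* The matrix $Y+\operatorname{diag}p$ is real symmetric, with eigenvalues $\lambda\in[-\frac14,\frac94]$. The closed-loop poles are the roots of
$$s^2+(2c+\lambda)s+2c^2+\lambda.$$
The discriminant $\lambda^2+4(c-1)\lambda-4c^2$ is convex in $\lambda$ and negative at both ends of the interval. The poles therefore have real part $-c-\lambda/2$. The value $\lambda=-\frac14$ occurs when all $p_i=-\frac14$, so $a=-c+\frac18$ for every $N$.

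*Positive functions.* The angle compensation and the loop transformation of [21] both preserve the zero of $G$ at $s=-1$. For $\sigma<-1$, the region mapping sends this zero into the open right half-plane. By the open mapping theorem, a nonzero positive function has no zero there. That certificate thus establishes no decay rate above $1$, whatever angles and indices are chosen.

*Comparison.* Th. 3 certifies every decay rate below $c-\frac18$, with a radius independent of $N$. For $c=10$, it certifies every rate below $9.875$, against at most $1$, and the ratio is unbounded as $c$ grows. The devices were taken identical only to permit the calculation. The guarantee (9) applies equally to heterogeneous ones.

## 6 Conclusion

In a reciprocal network with a real tolerance at every port, the pole locations bound the gain through a sharp inequality. For a compact catalog of minimal subsystems and bounded coupling, they also bound the transients independently of the network size. On planar graphs, robust regional pole placement can then be certified with any gap $\varepsilon$ from neighborhoods of radius $O(\varepsilon^{-1}\log\frac1{\varepsilon\delta})$. This order is optimal in the worst case for $\delta\le\varepsilon^2$. Among graph classes of bounded degree, expanding subgraphs are the only topological obstruction to a size-independent radius.

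The optimal radius for $\delta>\varepsilon^2$ is not determined here. Other open directions are convex local tests with the same guarantee and restricted classes of non-reciprocal AC converters that avoid the obstruction of Th. 4 ii).

## References

[1] I. Bačić, J. Niehues, P. C. Böttcher, C. Dieball, L. Rydin Gorjão, A. Benigni, F. Hellmann, and D. Witthaut. A graph-theoretic view on the small-signal stability of inverter-based power grids. arXiv:2607.08260, 2026.

[2] A. Barvinok. *Combinatorics and Complexity of Partition Functions*. Springer, 2016.

[3] M. Bonamy, N. Bousquet, L. Esperet, C. Groenland, C.-H. Liu, F. Pirot, and A. Scott. Asymptotic dimension of minor-closed families and Assouad–Nagata dimension of surfaces. *J. Eur. Math. Soc.*, 26, 2024. Numbering as in arXiv:2012.02435.

[4] S. N. Chandler-Wilde, R. Chonchaiya, and M. Lindner. On spectral inclusion sets and computing the spectra and pseudospectra of bounded linear operators. *J. Spectr. Theory*, 14, 2024.

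[5] X. Chen, R. Tessera, X. Wang, and G. Yu. Metric sparsification and operator norm localization. *Adv. Math.*, 218, 2008.

[6] Y. Chen, X. Tan, M. S. Javaid, D. Angeli, and B. Chaudhuri. Decentralized stability of IBR-dominated power grids using block diagonal dominance. arXiv:2606.28023, 2026.

[7] M. Chilali and P. Gahinet. $H_\infty$ design with pole placement constraints: an LMI approach. *IEEE Trans. Autom. Control*, 41, 1996.

[8] G. Elek. Uniform local amenability implies Property A. *Proc. Amer. Math. Soc.*, 149, 2021.

[9] A. Gorbunov, Y. Chen, P. Vorobev, J. Ma, and G. Verbic. Dynamic passivity multipliers for plug-and-play stability certificates of converter-dominated grids. arXiv:2602.09150, 2026.

[10] L. Hallinan and I. Lestas. Decentralised plug-and-play stability conditions for AC grids, Part I. arXiv:2609.07315, 2026.

[11] P. Hege, M. Moscolari, and S. Teufel. Computing the spectrum and pseudospectrum of infinite-volume operators from local patches. arXiv:2403.19055, 2024.

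[12] D. Hinrichsen and A. J. Pritchard. *Mathematical Systems Theory I*. Springer, 2005.

[13] R. A. Horn and C. R. Johnson. *Matrix Analysis*, 2nd ed. Cambridge University Press, 2013.

[14] L. Huang, V. Häberle, R. Leng, H. Xin, H. Geng, F. Dörfler, and X. He. Decentralized stability certificates for interoperability in power-electronics-dominated power systems. arXiv:2610.26527, 2026.

[15] N. Linial. Locality in distributed graph algorithms. *SIAM J. Comput.*, 21, 1992.

[16] P. J. Moylan and D. J. Hill. Stability criteria for large-scale systems. *IEEE Trans. Autom. Control*, 23, 1978.

[17] A. Nemirovskii. Several NP-hard problems arising in robust stability analysis. *Math. Control Signals Systems*, 6, 1993.

[18] X. Peng and F. Liu. Information-induced conservatism frontier of distributed stability certificates. arXiv:2610.29757, 2026.

[19] T. Ransford. *Potential Theory in the Complex Plane*. Cambridge University Press, 1995.

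[20] M. Romero, M. Wrochna, and S. Živný. Pliability and approximating Max-CSPs. *J. ACM*, 70, 2023.

[21] Z. Sun, S. Jiang, X. Peng, X. Zhu, X. He, and H. Geng. Decentralized certification of regional pole placement via positive functions with application to DC microgrids. arXiv:2605.13529, 2026.

[22] L. N. Trefethen and M. Embree. *Spectra and Pseudospectra*. Princeton University Press, 2005.

[23] S. Yamamoto and H. Kimura. On structured singular values of reciprocal matrices. *Systems Control Lett.*, 26, 1995.
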